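# Exact multi-step methods with repeated coefficient matrices for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PMHSS, CRI and ICCRI methods solve $(W+iT)x=b$, where $W$ and $T$ are real symmetric, $W\succ0$ and $T\succeq0$, by splitting steps with real symmetric positive definite coefficient matrices. We admit all such matrices and all complex parameters, including zero, and determine for every pattern of repeated matrices whether one sweep can be exact. If the coefficient matrix changes at most once, $k$ steps can be made exact for every system of order $n$ if and only if $n<2^k$. With two changes, three steps suffice for every $n$. However, if the condition numbers relative to $W+T$ are limited to $\kappa\ge10$, the best worst-case error of three steps has exact order $\kappa^{-3}$. Four steps in the order $P_1,P_2,P_2,P_1$ can be made exact with condition numbers below 35. A pattern admits such a uniform bound if and only if it contains four steps of which the inner two are not required to share a matrix with the outer two. The constructions use the eigenvectors of $W^{-1}T$, so they describe the limits of this class of methods and do not provide a fast solver.

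*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 65F08, 15A23.

*Keywords.* Complex symmetric linear systems, CRI method, ICCRI method, finite termination, lower bounds.

## 1. Motivation and construction of the SFS method

We study the linear system
$$Ax:=(W+iT)x=b, \tag{1}$$
in which $b\in\mathbb C^n$, the matrix $W\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite. The set of these matrices $A$ is denoted by $\mathcal A_n$.

A common approach reduces (1) to a sequence of real SPD systems; see [1]. The HSS method [2] led to the MHSS and PMHSS methods [3, 4], which solve two such systems per iteration. So do the two-step scale-splitting method [5] and the CRI method [6], whose coefficient matrices are $\alpha T+W$ and $\alpha W+T$. More recently, Xiao and Zhang [7] made the two matrices identical in their ICCRI method
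$$\begin{cases}(\alpha W+T)x^{(1)}=(1-\alpha i)Tx^{(0)}+\alpha b,\\ (\alpha W+T)x^{(2)}=(\alpha+i)Wx^{(1)}-ib.\end{cases} \tag{2}$$
At its quasi-optimal parameter, the spectral radius of (2) is at most $1/2$. It is smaller than that of the CRI method when $T\ne0$ and all eigenvalues of $W^{-1}T$ are below one.

We ask how far such methods can be improved by better coefficient matrices, and what is lost by requiring some of these matrices to coincide. One iteration of each method in [3–7] is a *scheme*
$$P_jx^{(j)}=(P_j-\omega_jA)x^{(j-1)}+\omega_jb,\qquad j=1,\dots,k, \tag{3}$$
with real SPD matrices $P_j$ and parameters $\omega_j\in\mathbb C$. For instance, (2) has $\omega_1=\alpha$ and $\omega_2=-i$. We let $P_j$ and $\omega_j$ depend arbitrarily on $A$, and we allow $\omega_j=0$, which skips a step. The iteration matrix is
$$M=M_k\cdots M_1,\qquad M_j=I-\omega_jP_j^{-1}A,$$
and the scheme is *exact* if $M=0$. With $K=W+T$, we measure errors by $\|x\|_K=(x^*Kx)^{1/2}$ and conditioning by
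$$\kappa(P)=\lambda_{\max}(K^{-1}P)/\lambda_{\min}(K^{-1}P).$$

A *pattern* is a word $\sigma=\sigma_1\cdots\sigma_k$, and a scheme *follows* $\sigma$ if $\sigma_j=\sigma_l$ implies $P_j=P_l$. Thus the ICCRI method follows $11$ and the CRI method follows $12$. A *change* is an index with $\sigma_j\ne\sigma_{j+1}$, and a *run* is a maximal block of equal consecutive letters. We call $\sigma$ *nested* if
$$\{\sigma_{j_1},\sigma_{j_4}\}\cap\{\sigma_{j_2},\sigma_{j_3}\}=\emptyset\quad\text{for some }j_1<j_2<j_3<j_4 .$$

We shall prove that the patterns fall into three classes.

1. With at most one change, every $A\in\mathcal A_n$ has an exact scheme if and only if $n<2^k$.
2. With at least two changes but no nesting, every $A$ has an exact scheme, but the condition numbers cannot be bounded uniformly in $A$.
3. With nesting, every $A$ has an exact scheme with all $\kappa(P_j)<35$.

Ideal preconditioners that give termination in a few steps are familiar for saddle point problems [8]. The closest earlier work that we know is that of Horn and Steinberg [9] and Furtado and Johnson [10] on the possible spectra of $P^{-1}A$ for one complex Hermitian positive definite $P$. It shows that the spectrum can be made a single point, which gives termination within $n$ steps. Convergence estimates for a given Hermitian preconditioner appear in [11], and lower bounds for algorithms that access $A$ through matrix-vector products appear in [12, 13]. These results do not address the order in which several coefficient matrices are used.

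Our lower bounds concern the form (3). They do not apply to direct formulas such as Frobenius inversion, $A^{-1}=(I-iW^{-1}T)(W+TW^{-1}T)^{-1}$; see [14].

To construct the method, choose a real nonsingular $X$ with
$$X^TAX=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_n}),\qquad 0\le\theta_1\le\dots\le\theta_n<\pi/2. \tag{4}$$
The numbers $\tan\theta_l$ are the eigenvalues of $W^{-1}T$, and we call the $\theta_l$ the *phases* of $A$. For $l\le n/2$, pair the coordinates $l$ and $n+1-l$. Pairing large with small eigenvalues is a device from the theory of higher-rank numerical ranges [15]. The intervals $[\theta_l,\theta_{n+1-l}]$ decrease with $l$, and all contain the median $\phi_0=\theta_{\lceil n/2\rceil}$.

For a pair whose interval contains a given number $\phi$, put
$$\gamma=\frac{\theta_{n+1-l}-\theta_l}{2},\qquad \eta=\frac{\theta_{n+1-l}+\theta_l}{2}-\phi,$$
$$p=\sin(\gamma-\eta),\qquad q=\sin(\gamma+\eta),\qquad r=\sqrt{pq},\qquad c=\cos\eta,$$
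and
$$Q(\xi,\zeta,h)=\frac1{\cos\gamma}\begin{bmatrix}c+\xi&-h\\-h&c+\zeta\end{bmatrix}.$$

**The symmetric four-step (SFS) method.** Take $\phi=\phi_0$. Let $Q_1$ and $Q_2$ be the direct sums, over all pairs, of the blocks
$$Q(0,0,r)\qquad\text{and}\qquad Q\bigl(2(q+r),\,2(p+r),\,p+q+(4\sin\gamma-1)r\bigr), \tag{5}$$
respectively. If $n$ is odd, both have the entry $1$ at the middle coordinate. Perform four steps (3), all with the parameter $e^{-i\phi_0}$, using the coefficient matrices $P_1,P_2,P_2,P_1$, where $P_j=(XQ_jX^T)^{-1}$.

Section 2 analyzes this method and a three-step variant. Section 3 treats patterns with at most one change. Section 4 proves that nesting is necessary for bounded conditioning and gives the lower bound for three steps. Examples and conclusions follow in Sections 5 and 6.

## 2. Convergence properties and conditioning of the SFS iteration scheme

Replacing $A$ and all $P_j$ by their images under one real congruence changes $M$ by a similarity. It preserves the pattern, $\|M\|_K$ and $\kappa(P_j)$. We may therefore assume that $A$ is diagonal and unitary, as in (4). Then $I\preceq K\preceq\sqrt2I$. Hence $\kappa(P)$ and the Euclidean condition number of $P$ differ by a factor of at most $\sqrt2$, and $\|M\|_K\ge2^{-1/4}\|M\|$. Norms without a subscript are Euclidean.

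For each pair we have $|\eta|\le\gamma<\pi/4$ and
$$p+q=2c\sin\gamma,\qquad q-p=2\cos\gamma\sin\eta,\qquad r^2=c^2-\cos^2\gamma\le\sin^2\gamma. \tag{6}$$
The corresponding block of $e^{-i\phi}A$ is $D^2$, where $D=\operatorname{diag}(e^{i(\eta-\gamma)/2},e^{i(\eta+\gamma)/2})$. For $Q=Q(\xi,\zeta,h)$, direct calculation gives
$$N:=D(I-QD^2)D^{-1}=I-DQD=\frac{e^{i\eta}}{\cos\gamma}\begin{bmatrix}ip-\xi e^{-i\gamma}&h\\h&-iq-\zeta e^{i\gamma}\end{bmatrix}. \tag{7}$$
In particular, $Q(0,0,r)$ yields
$$N_1=\frac{ie^{i\eta}}{\cos\gamma}\,uu^T,\qquad u=(\sqrt p,\,-i\sqrt q)^T. \tag{8}$$

**Theorem 2.1.** *For every $A\in\mathcal A_n$, the SFS method is exact. Its coefficient matrices are real symmetric and satisfy*
$$\frac1{10\sqrt2}\,K\preceq P_j\preceq(1+\sqrt2)K,\qquad j=1,2.$$
*In particular, $\kappa(P_j)<35$.*

*Proof.* The first step annihilates the middle coordinate, if there is one. On a pair, let $N_2$ be the matrix (7) for the second block in (5). Then
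$$\sqrt p\,\xi=\sqrt q\,\zeta=2r(\sqrt p+\sqrt q),\qquad p^{3/2}+q^{3/2}=(\sqrt p+\sqrt q)(p+q-r).$$
Consequently,
$$(1,-i)N_2u=\frac{ie^{i\eta}}{\cos\gamma}(\sqrt p+\sqrt q)(p+q-r+4r\sin\gamma-h)=0.$$
Thus $w=N_2u$ satisfies $w_1=iw_2$, so $u^TN_2^2u=w^Tw=0$. By (8), $N_1N_2^2N_1=0$, which proves exactness.

By (6), $Q(0,0,r)$ has determinant one and largest eigenvalue $(c+r)/\cos\gamma\le1+\sqrt2$. Therefore
$$(\sqrt2-1)I\preceq Q(0,0,r)\preceq(\sqrt2+1)I. \tag{9}$$
For the second block, set $g=p+q+2r$ and $d=|q-p|$. Its eigenvalues are
$$\bigl(c+g\pm\sqrt{d^2+h^2}\bigr)/\cos\gamma .$$
Since $|h|\le g$ and $d\le g$, the square root is at most $g+(\sqrt2-1)d$. Moreover, (6) gives $d\le\sqrt2\cos\gamma$, $g\le4\sin\gamma$ and $1\le c/\cos\gamma\le\sqrt2$. Both eigenvalues thus lie between
$$1-(2-\sqrt2)=\sqrt2-1\qquad\text{and}\qquad \sqrt2+8+(2-\sqrt2)=10.$$
Inverting and using $I\preceq K\preceq\sqrt2I$ completes the proof. □

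One of the middle steps can be removed at the expense of conditioning.

**Theorem 2.2.** *Let $A\in\mathcal A_n$.*

*(i) There is an exact scheme following $121$, with $\omega_3=\omega_1$.*

*(ii) For every $\kappa\ge10$, there is a scheme following $121$ with all $\kappa(P_j)\le\kappa$ and $\|M\|_K\le(16/\kappa)^3$.*

*Proof.* (i) Choose $\phi$ in the interior of every nondegenerate pair interval. Put $\omega_1=\omega_3=e^{-i\phi}$ and $\omega_2=e^{-i\phi_0}$. Every coordinate outside the nondegenerate pairs has phase $\phi_0$. We give $P_1$ and $P_2$ the entry $1$ there, so the second step annihilates it.

On a nondegenerate pair we have $p,q>0$, and we take $P_1^{-1}=Q(0,0,r)$. By (8), it suffices to find a real SPD block $Q$ of $P_2^{-1}$ with $\omega_2e^{i\phi}u^TDQDu=u^Tu$. The real-linear map
$$Q\mapsto u^TDQDu=e^{i\eta}\bigl(pe^{-i\gamma}Q_{11}-2irQ_{12}-qe^{i\gamma}Q_{22}\bigr)$$
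sends the real symmetric matrices onto $\mathbb C$. It vanishes at the SPD matrix
$$\begin{bmatrix}1/p&-(\sin\gamma)/r\\-(\sin\gamma)/r&1/q\end{bmatrix}.$$
Adding a large multiple of this matrix to any real symmetric solution gives the required $Q$.

(ii) Let $\delta=\arcsin(10/\kappa)\le16/\kappa$, and call a pair *long* if its interval has length at least $2\delta$. Since the pair intervals decrease, there is an interval $[\phi-\delta,\phi+\delta]$ that lies in every long pair interval and contains all remaining phases. Put all $\omega_j=e^{-i\phi}$. On the remaining coordinates, give $P_1$ and $P_2$ the entry $1$. The corresponding entries of $M$ have modulus at most $\delta^3$.

On a long pair we have $p,q\ge\sin\delta$. Take
$$P_1^{-1}=Q(0,0,r),\qquad P_2^{-1}=Q(2/p,\,2/q,\,h),\qquad h=\frac{p^2+q^2+4\sin\gamma}{2r}.$$
By (7), $u^TN_2u$ is a multiple of $p^2+q^2+4\sin\gamma-2rh=0$. Hence $M$ vanishes on the pair. Since $M$ and $K$ are then diagonal, $\|M\|_K\le\delta^3$.

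Finally, $p^2+q^2\le1$ gives $rh<2$, that is, $h^2<(2/p)(2/q)$. Thus
$$I\preceq P_2^{-1}\preceq\sqrt2\,(1+4/\sin\delta)I,$$
and $\kappa(P_2)\le10/\sin\delta=\kappa$. By (9), $\kappa(P_1)<10$. □

## 3. Comparison with methods of ICCRI and CRI type

We now show that a single change of the coefficient matrix does not reduce the worst-case number of steps needed for exactness. Write $\omega=|\omega|e^{-i\psi}$ with $-\pi<\psi\le\pi$, and call $\psi$ the *angle* of the step. If $\omega=0$, put $\psi=0$.

**Lemma 3.1.** *Let $A=\operatorname{diag}(e^{i\theta_l})$ and let $P$ be SPD. Suppose that, for some real $\tau$, we have $\sin(\psi-\tau)\ge0$, and $\sin(\tau-\theta_l)\ge\epsilon>0$ whenever $x_l\ne0$. Then $\|(I-\omega P^{-1}A)x\|\ge\epsilon\|x\|$.*

*Proof.* For $y=(I-\omega P^{-1}A)x$, the number $(x-y)^*Ax=\bar\omega\,(Ax)^*P^{-1}Ax$ lies on the ray $e^{i\psi}[0,\infty)$. Hence
$$\operatorname{Im}(e^{-i\tau}y^*Ax)\le\operatorname{Im}(e^{-i\tau}x^*Ax)\le-\epsilon\|x\|^2.$$
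Now use $|y^*Ax|\le\|y\|\|x\|$. □

The next lemma concerns a Cayley transform of $P^{-1}A$. The quadratic forms in it do not depend on $P$, so it can be applied across a change.

**Lemma 3.2.** *Let $A\in\mathcal A_n$, let $P$ be SPD, and define $f_\tau(x)=x^*(\cot\tau\;T-W)x$. Suppose that $\psi>0$, $\tau>0$ and $\tau+\psi<\pi$. If*
$$x=(I-\bar\omega P^{-1}A)u,\qquad y=(I-\omega P^{-1}A)u,$$
*then $f_{\tau+\psi}(x)\le f_\tau(y)$.*

*Proof.* Put $v=|\omega|P^{-1}Au$, so that $x=u-e^{i\psi}v$ and $y=u-e^{-i\psi}v$. Since $v^*Au$ is real, $\operatorname{Im}(u^*Wv)=\operatorname{Re}(u^*Tv)$. Therefore
$$x^*Wx-y^*Wy=4\sin\psi\,\operatorname{Re}(u^*Tv).$$
Substituting $2i\sin\psi\,v=y-x$ and $2i\sin\psi\,u=e^{i\psi}y-e^{-i\psi}x$ gives
$$\sin\psi\,(x^*Wx-y^*Wy)=\cos\psi\,(x^*Tx+y^*Ty)-2\operatorname{Re}(e^{i\psi}x^*Ty).$$
With $\lambda=\sin(\tau+\psi)/\sin\tau>0$, we obtain
$$\sin\psi\,\bigl(f_\tau(y)-f_{\tau+\psi}(x)\bigr)=\lambda\,y^*Ty+\lambda^{-1}x^*Tx-2\operatorname{Re}(e^{i\psi}x^*Ty).$$
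The right-hand side is nonnegative because $T\succeq0$. □

Let $s_1(Y)\ge s_2(Y)\ge\cdots$ denote the singular values of $Y$. If $\|Zx\|\ge\epsilon\|x\|$ on a subspace of codimension $\nu$, the minimax principle gives
$$s_j(ZY)\ge\epsilon\,s_{j+\nu}(Y),\qquad s_j(YZ)\ge\epsilon\,s_{j+\nu}(Y). \tag{10}$$
The second inequality follows from the first because $Z$ and $Z^*$ have the same singular values.

**Proposition 3.3.** *Let $k,d\ge1$, $0<\delta\le1$ and $t_j=\delta(4k)^{-j}$. Let $A$ be diagonal and unitary of order $n\ge2^kd$. Suppose that $A$ has $d$ phases equal to $t_0$, has $2^{j-1}d$ phases equal to $t_j$ for $j=1,\dots,k$, and has all other phases zero. Then every $k$-step scheme following a pattern with at most one change satisfies*
$$s_d(M)\ge c_k\delta^k,\qquad c_k=\bigl(2(4k)^{k+1}\bigr)^{-(k+1)}.$$

*Proof.* Order the angles as $\psi_{(1)}\ge\dots\ge\psi_{(k)}$. Let $m$ be the least index in $\{0,\dots,k-1\}$ with $\psi_{(m+1)}\le2t_{m+1}$, and let $m=k$ if there is none. Put $\rho=t_{m+1}$.

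For $j\le m$ we have $\psi_{(j)}>2t_j$. Lemma 3.1, with $\tau=2t_j$, shows that the corresponding factor is bounded below by $\sin\rho$ on the coordinates of phase at most $t_j$. This subspace has codimension $2^{j-1}d$. These codimensions add up to $(2^m-1)d$.

The other steps have angles at most $2\rho$. Write their factors as $M_j=I-\omega_j'P_j^{-1}A'$, where $A'=e^{i\rho}A$ and $\omega_j'=e^{-i\rho}\omega_j$. The phases of $A'$ lie in $[\rho,5/4]$, and the new angles satisfy $\psi_j'\le3\rho$. If $\psi_j'\le0$, Lemma 3.1 with $\tau=\pi$ gives $s_n(M_j)\ge\sin\rho$. If $\psi_j'>0$, the same argument gives this bound for
$$\widetilde M_j=I-\overline{\omega_j'}\,P_j^{-1}A',$$
and we factor $M_j=\widetilde M_jC_j$.

Within a run, all these matrices are functions of the same matrix $P^{-1}A$, and hence commute. Since there are at most two runs, we can write
$$M=LCR,$$
where $C$ is the product of all the $C_j$, and $L$ and $R$ together contain the $k$ factors estimated above.

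Form $f_\tau$ from the real and imaginary parts of $A'$. Repeated use of Lemma 3.2 yields
$$f_\tau(x)\le f_\rho(Cx),\qquad \tau=\rho+\sum_{\psi_j'>0}\psi_j'\le(3k+1)\rho\le t_m.$$
If $x$ is supported on the $2^md$ coordinates with $\theta_l\ge t_m$, then
$$f_\tau(x)=\sum_l\frac{\sin(\theta_l+\rho-\tau)}{\sin\tau}\,|x_l|^2\ge\frac{\sin\rho}{\delta}\|x\|^2.$$
On the other hand, $f_\rho(y)\le\delta\|y\|^2/\sin\rho$ for every $y$. Thus $s_{2^md}(C)\ge(\sin\rho)/\delta$. Applying (10) to the $k$ remaining factors gives $s_d(M)\ge(\sin\rho)^{k+1}/\delta$. Since $\sin\rho\ge t_{k+1}/2$, the assertion follows. □

To match this bound with real coefficient matrices, we need the following lemma.

**Lemma 3.4.** *Let $C$ be nonsingular and complex symmetric, let $U$ and $\phi$ be real, and put*
$$D=\begin{bmatrix}e^{i\phi}I&0\\0&C\end{bmatrix},\qquad L=\begin{bmatrix}I&iU\\0&I\end{bmatrix},\qquad \Delta_\epsilon=\begin{bmatrix}\epsilon I&0\\0&I\end{bmatrix}.$$
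*For every sufficiently small $\epsilon>0$, there is a matrix $Z$ such that $Z^TDZ=L^TDL$ and $Z^T\Delta_\epsilon Z$ is real SPD.*

*Proof.* We use induction on the order. If one block is empty, take $Z=I$. Suppose next that a nonscalar real symmetric matrix $R=R_1\oplus R_2$ commutes with $D$ and $L$. Its eigenspaces split $(D,L,\Delta_\epsilon)$, by a real orthogonal change of basis, into smaller triples of the same form. The induction hypothesis then applies.

Assume that there is no such $R$. For small real matrices $Y$, $V$ and $S=-S^T$, define
$$Z=\begin{bmatrix}I&0\\0&e^{iS}\end{bmatrix}\exp\left(i\begin{bmatrix}0&U+Y\\-\epsilon(U+Y)^T&0\end{bmatrix}\right)(I+V).$$
The first two factors have determinant one and preserve the bilinear form $\Delta_\epsilon$. Hence $Z^T\Delta_\epsilon Z=(I+V)^T\Delta_\epsilon(I+V)$ is real SPD for $\epsilon>0$. Also, $Z^TDZ$ lies in the smooth real hypersurface
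$$\mathcal H=\{G=G^T:\ \det G/\det D>0\}$$
of the complex symmetric matrices. When $\epsilon$, $S$, $Y$ and $V$ vanish, $Z=L$. By the implicit function theorem, it suffices to show that the derivative of $Z^TDZ$ with respect to $(S,Y,V)$ at this point has an image of real codimension at most one in the complex symmetric matrices.

This derivative is $L^T(\Xi^TD+D\Xi)L$, where
$$\Xi=\begin{bmatrix}0&iY\\0&iS\end{bmatrix}+LVL^{-1}.$$
A real-linear functional annihilating its image corresponds to a complex symmetric $H$ such that $R=HD$ satisfies $\operatorname{Im}\operatorname{tr}(R\Xi)=0$ for all these $\Xi$.

Varying $Y$ and $V_{12}$ gives $R_{21}=0$. Hence $H$ is block diagonal, and so is $R=R_1\oplus R_2$. The diagonal blocks of $LVL^{-1}$ are $V_{11}+iUV_{21}$ and $V_{22}-iV_{21}U$. Varying $V_{11}$ and $V_{22}$ therefore shows that $R$ is real, and varying $V_{21}$ gives $R_1U=UR_2$. Varying $S$ shows that $R_2$ is symmetric, and $R_1=e^{i\phi}H_{11}$ is symmetric as well.

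It follows that $HD=R=R^T=DH$, so $R$ commutes with both $D$ and $L$. By assumption, $R$ is a real multiple of $I$. The annihilator thus has dimension at most one. □

**Theorem 3.5.** *Let $\sigma$ have length $k$ and at most one change. Every $A\in\mathcal A_n$ has an exact scheme following $\sigma$ if and only if $n<2^k$.*

*Proof.* Necessity is Proposition 3.3 with $d=\delta=1$.

For sufficiency, we show by induction on $k$ that some real SPD matrix $P$ gives $P^{-1}A$ a minimal polynomial of degree at most $k$. Normalizing that polynomial as $\prod_j(1-\omega_jz)$ gives an exact scheme with all $P_j=P$. The case $n=1$ is clear.

Let $2\le n<2^k$ and let $A$ have the form (4). The coordinate plane of each pair contains a real vector $z$ with $z^TAz=e^{i\phi_0}$. Take these vectors, together with the middle coordinate vector if $n$ is odd, as the first $\lceil n/2\rceil$ vectors of a real basis. In this basis $A_{11}=e^{i\phi_0}I$. A further real block triangular congruence removes the real part of $e^{-i\phi_0}A_{12}$. Then $A=L^TDL$ as in Lemma 3.4, where $C$ is the Schur complement of $A_{11}$.

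For $z=\begin{bmatrix}-iUy\\y\end{bmatrix}$ we have $y^*Cy=z^*Az$. Hence $C\in\mathcal A_{\lfloor n/2\rfloor}$, and $\lfloor n/2\rfloor<2^{k-1}$. By induction and a real congruence in the second block, we may assume that the minimal polynomial of $C$ itself has degree at most $k-1$. Take $P=Z^T\Delta_\epsilon Z$ from Lemma 3.4. Then
$$P^{-1}A=Z^{-1}\bigl(\epsilon^{-1}e^{i\phi_0}I\oplus C\bigr)Z,$$
whose minimal polynomial has degree at most $k$. □

**Remark 3.6.** Theorem 2.2(i) gives $(M_2M_1)^2=0$. Thus every system (1) has a stationary two-step method with two coefficient matrices that terminates in two iterations. If the two matrices must be identical, as in (2), some systems of order $n$ require more than $\frac12\log_2n$ iterations, whatever the matrix and the parameters.

## 4. Optimality of the SFS method

To allow limits in which a parameter becomes infinite, we consider products
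$$F=F_k\cdots F_1,\qquad F_j=\cos\chi_j\,I-\sin\chi_j\,e^{-i\psi_j}Q_jA, \tag{11}$$
with $0\le\chi_j\le\pi/2$, $-\pi\le\psi_j\le\pi$ and real SPD matrices $Q_j$. Such a product follows $\sigma$ if equal letters have equal matrices $Q_j$. Since $F_j^T=AF_jA^{-1}$, reversing the order of the factors does not change the rank.

**Lemma 4.1.** *Suppose that $\sigma$ is not nested. After reversal if necessary, every product (11) following $\sigma$ has the form $L'GHL$. Here $G$ and $H$ are single factors, $G$ and all factors of $L$ use one matrix $Q$, and all factors of $L'$ use one matrix $Q'$. Identity factors are allowed.*

*Proof.* Every run other than the first and the last has length one, since otherwise $\sigma$ would be nested. If there are at most three runs, we may therefore take $G=I$.

Let $a_1,a_2,\dots$ be the letters of the runs. If there are at least four runs, the absence of nesting forces $a_1=a_3$ or $a_2=a_4$. With exactly four runs, this gives the assertion, after reversal in the second case.

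Five or more runs are impossible. If $a_2=a_4$, then $a_1a_2a_4a_5$ is nested. Otherwise $a_1=a_3$, and likewise $a_3=a_5$, so $a_1a_2a_4a_5$ is again nested. □

**Lemma 4.2.** *Let $A=e^{i\beta}I_m\oplus I_{n-m}$ with $0<\beta<\pi/2$. If a product (11) follows a pattern that is not nested, and no $\psi_j$ lies in $(0,\beta]$, then $\operatorname{rank}F\ge m$.*

*Proof.* Let $E$ be the span of the first $m$ coordinate vectors. Every factor has the property
$$x^*F_jA^{-1}x=0\quad\Longrightarrow\quad x\perp E. \tag{12}$$
Indeed, for $x\ne0$ the hypothesis reads $\cos\chi_j\,x^*A^{-1}x=\sin\chi_j\,e^{-i\psi_j}x^*Q_jx$. Both quadratic forms are nonzero, so $0<\chi_j<\pi/2$ and $\psi_j=-\arg(x^*A^{-1}x)\in[0,\beta]$. Hence $\psi_j=0$, which forces $x\perp E$.

Let $\mathcal U(Q)$ be the smallest $Q$-invariant subspace containing $E$. The ranges of $A-I$ and $A^*-I$ equal $E$, so $\mathcal U(Q)$ is invariant under $A$ and $A^*=A^{-1}$. It is therefore invariant under every factor $F_j$ using $Q$, and under its adjoint.

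Such a factor is invertible on $\mathcal U(Q)$. For if $F_jA^{-1}x=0$ and $x\ne0$, then (12) gives $x\perp E$. Thus $A^{-1}x=x$ and $x$ is an eigenvector of $Q$, whence $x\perp\mathcal U(Q)$.

Write $F=L'GHL$ as in Lemma 4.1. The range of $L$ contains $\mathcal U(Q)$, and the range of $L'^*$ contains $\mathcal U(Q')\supseteq E$. It remains to show that $(GHL)^*$ is injective on $E$.

Let $e\in E$ satisfy $e^*GHL=0$, and put $g=G^*e\in\mathcal U(Q)$. Then $g^*H$ vanishes on $\mathcal U(Q)$, so $g^*HA^{-1}g=0$. By (12), $g\perp E$. Consequently $e^*GA^{-1}e=g^*A^{-1}e=0$. A second application of (12) gives $e\perp E$, so $e=0$. □

**Theorem 4.3.** *Let $\sigma$ have length $k$ and not be nested. For every $n\ge(k+1)^k$ and every finite $\kappa\ge1$, there are $A\in\mathcal A_n$ and $\varepsilon>0$ such that $\|M\|_K\ge\varepsilon$ for every scheme following $\sigma$ with all $\kappa(P_j)\le\kappa$.*

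*Proof.* Let $\mathcal S$ be the compact set of data $(Q_j,\chi_j,\psi_j)_{j=1}^k$ in (11) that follow $\sigma$ and satisfy $I\preceq Q_j\preceq\sqrt2\kappa I$. Put $n_{-1}=0$ and $n_m=(k+1)^m$ for $m\ge0$.

We choose numbers $1/2=\beta_0>\beta_1>\dots>\beta_k>0$ successively. Let $A_m$ be the diagonal unitary matrix with phase $\beta_l$ in positions $n_{l-1}+1,\dots,n_l$ for $0\le l\le m$, and phase zero elsewhere.

Suppose that $A_m$ has been chosen. A product (11) for $A_m$ that follows $\sigma$ and has no angle in $(0,\beta_m]$ cannot vanish. To see this, replace the first $n_{m-1}$ phases by $\beta_m$. This changes the product by a matrix of rank at most $kn_{m-1}$. By Lemma 4.2, the new product has rank at least $n_m>kn_{m-1}$.

We claim that there are an open neighborhood $\mathcal N_m$ of $A_m$ and a number $\epsilon_m\in(0,\beta_m)$ with the following property: if $A\in\mathcal N_m$ and data in $\mathcal S$ give $F=0$, then some angle lies in
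$$J_m=(\epsilon_m,2\beta_m).$$
Otherwise there would be a sequence of matrices tending to $A_m$, the $\nu$th having a vanishing product with no angle in $(1/\nu,2\beta_m)$. A convergent subsequence of the data would give a vanishing product for $A_m$ with no angle in $(0,2\beta_m)$. This has just been excluded.

If $m<k$, choose $\beta_{m+1}$ so small that $2\beta_{m+1}<\epsilon_m$ and $A_{m+1}\in\mathcal N_0\cap\dots\cap\mathcal N_m$. This is possible because $A_m$ belongs to that open set and $A_{m+1}\to A_m$ as $\beta_{m+1}\to0$.

For $A=A_k$, a vanishing product would need an angle in each of the $k+1$ disjoint intervals $J_0,\dots,J_k$. There are only $k$ angles. Hence $\|F\|$ has a positive minimum on $\mathcal S$.

Finally, given a scheme as in the statement, put $Q_j=\|P_j\|P_j^{-1}$ and $\tan\chi_j=|\omega_j|/\|P_j\|$. These data belong to $\mathcal S$, and $F_j=\cos\chi_j\,M_j$. Thus $\|M\|\ge\|F\|$, which proves the theorem. □

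For three steps we can determine the dependence on $\kappa$. Only the middle coefficient matrix needs to be restricted.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. For all $n\ge30$ and $\kappa\ge1$, there is $A\in\mathcal A_n$ such that every three-step scheme with $\kappa(P_2)\le\kappa$ satisfies $\|M\|_K\ge c_0\kappa^{-3}$.*

*Proof.* Put $\delta=10^{-5}/\kappa$. Let $\widehat A$ be the matrix of Proposition 3.3 with $k=2$ and $d=7$. It has 28 nonzero phases. Obtain $A$ by replacing two zero phases with $\pi/6$ and $\pi/3$.

*Case 1: $\psi_1\ge2\delta$ or $\psi_3\ge2\delta$.* Let $\widehat M$ be formed from $\widehat A$ with the same $P_j$ and $\omega_j$. By Lemma 3.1 with $\tau=2\delta$, one outer factor of $\widehat M$ has all singular values at least $\sin\delta$. Proposition 3.3 applies to the product of the other two factors. Since $\operatorname{rank}(M-\widehat M)\le6$,
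$$\|M\|\ge s_7(\widehat M)\ge c_2\delta^2\sin\delta.$$

*Case 2: $\psi_1,\psi_3<2\delta$.* We show that $\|M\|>\delta/200$. Suppose otherwise. The matrices $G_j=A^{-1}-\omega_jP_j^{-1}$ are symmetric, and
$$MA^{-1}=G_3AG_2AG_1.$$
Let $\Pi$ be the orthogonal projector onto the coordinates of phase at most $\delta$. Let $e$ be either of the other two coordinate vectors, and let $\beta$ be its phase.

For $j\in\{1,3\}$ and $\tau=\max\{\psi_j,0\}$, we have
$$\begin{aligned}-\operatorname{Im}\bigl(e^{i\tau}(G_j-4i\delta\Pi)\bigr)&=\operatorname{diag}(\sin(\theta_l-\tau))+|\omega_j|\sin(\tau-\psi_j)P_j^{-1}+4\delta\cos\tau\;\Pi\\&\succeq\tfrac14(I-\Pi)+\delta\Pi .\end{aligned}$$
Hence $(G_j-4i\delta\Pi)z_j=e$ has a solution, and
$$\tfrac14\|(I-\Pi)z_j\|^2+\delta\|\Pi z_j\|^2\le|z_j^*e|\le\|(I-\Pi)z_j\|.$$
It follows that $\|(I-\Pi)z_j\|\le4$ and $\|\Pi z_j\|^2\le1/\delta$. Thus $\|z_j\|^2\le2/\delta$, and
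$$AG_jz_j=e^{i\beta}(e+v_j),\qquad \Pi v_j=v_j,\qquad \|v_j\|\le4\sqrt\delta .$$
Therefore
$$\bigl|(e+v_3)^TG_2(e+v_1)\bigr|=\bigl|z_3^TMA^{-1}z_1\bigr|\le0.01. \tag{13}$$

The number $(e+v_3)^TA^{-1}(e+v_1)$ differs from $e^{-i\beta}$ by at most $16\delta$. With $a=e^TP_2^{-1}e>0$, the condition $\kappa(P_2)\le\kappa$ gives $v_j^*P_2^{-1}v_j\le16\sqrt2\,\kappa\delta\,a$. By the Cauchy–Schwarz inequality,
$$(e+v_3)^TP_2^{-1}(e+v_1)=a(1+\xi),\qquad|\xi|\le0.031.$$
Now (13) yields $|e^{-i\beta}-\omega_2a(1+\xi)|\le0.011$, and hence $|\psi_2-\beta|<0.05$. This cannot hold for both $\beta=\pi/6$ and $\beta=\pi/3$.

In both cases $\|M\|$ is at least an absolute positive multiple of $\delta^3$. □

**Corollary 4.5.** *Let $\sigma$ be a pattern.*

*(i) Every system (1), of every order, has an exact scheme following $\sigma$ if and only if $\sigma$ has at least two changes.*

*(ii) Such schemes exist with condition numbers bounded independently of $A$ if and only if $\sigma$ is nested. In that case the bound 35 suffices.*

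*(iii) For $\sigma=121$ or $123$, $n\ge30$ and $\kappa\ge10$,*
$$c_0\kappa^{-3}\le\sup_{A\in\mathcal A_n}\ \inf\|M\|_K\le16^3\kappa^{-3},$$
*where the infimum is over the schemes following $\sigma$ with all $\kappa(P_j)\le\kappa$.*

*Proof.* If $\sigma$ has at least two changes, there are $j_1<j_2<j_3$ with $\sigma_{j_2}\notin\{\sigma_{j_1},\sigma_{j_3}\}$. Place the scheme of Theorem 2.2(i) at these positions. If $\sigma$ is nested, place the SFS method at four positions that witness the nesting. In both cases, skip all other steps and assign $K$ to the unused letters. This proves sufficiency in (i) and (ii). Necessity follows from Theorems 3.5 and 4.3. Part (iii) combines Theorems 2.2(ii) and 4.4. □

## 5. Examples

**Example 5.1.** Let $A=\operatorname{diag}(1,\mu)$ with $\mu=e^{i\pi/3}$. The SFS method has all parameters equal to one, and
$$P_1=I,\qquad P_2=\frac12\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad M_1=\begin{bmatrix}0&0\\0&1-\mu\end{bmatrix},\qquad M_2=\begin{bmatrix}-2&\mu\\1&1-\mu\end{bmatrix}.$$
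Since $(M_2^2)_{22}=1-\mu+\mu^2=0$, we have $M_1M_2^2M_1=0$. The first step confines the error to the second coordinate. The two middle steps move it into the first coordinate, where the last step removes it. By Lemma 4.2, no scheme with real parameters that follows a pattern without nesting is exact for this matrix, regardless of its length.

**Example 5.2.** Table 1 applies Theorem 3.5 and Corollary 4.5 to all patterns of length two, three and four, up to renaming of letters. Two iterations of CRI type, with pattern $1212$, use as many factorizations and solves as the SFS method. Only the SFS ordering can be exact for all systems with uniformly bounded condition numbers.

Table 1: Exactness of the patterns of length two to four.

| Patterns | Exact for every $A\in\mathcal A_n$ | Exact for all $n$ with bounded conditioning |
|---|---|---|
| 11 (ICCRI), 12 (CRI, PMHSS) | if and only if $n\le3$ | no |
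| 111, 112, 122 | if and only if $n\le7$ | no |
| 121, 123 | for all $n$ | no; optimal error of order $\kappa^{-3}$ |
| 1111, 1112, 1122, 1222 | if and only if $n\le15$ | no |
| 1121, 1123, 1211, 1212, 1213, 1232, 1233 | for all $n$ | no |
| 1221 (SFS), 1223, 1231, 1234 | for all $n$ | yes |

## 6. Conclusions

For the splitting schemes (3), the possibility of exact termination is governed by the order in which the coefficient matrices are repeated. With identical matrices, or with one change, the worst-case number of steps is $\lfloor\log_2n\rfloor+1$. A second change reduces it to three for all $n\ge4$. If the matrices must be uniformly well conditioned relative to $W+T$ for systems of all orders, four steps are necessary and sufficient, and the admissible patterns are precisely the nested ones.

The lower bounds hold regardless of the effort spent on constructing the coefficient matrices. The matrices in the upper bounds are generally dense, and the numerical constants have not been optimized.

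## References

[1] O. Axelsson, A. Kucherov, *Real valued iterative methods for solving complex symmetric linear systems*, Numer. Linear Algebra Appl. **7** (2000), 197–218.

[2] Z.-Z. Bai, G. H. Golub, M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. **24** (2003), 603–626.

[3] Z.-Z. Bai, M. Benzi, F. Chen, *Modified HSS iteration methods for a class of complex symmetric linear systems*, Computing **87** (2010), 93–111.

[4] Z.-Z. Bai, M. Benzi, F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algorithms **56** (2011), 297–317.

[5] D. K. Salkuyeh, *Two-step scale-splitting method for solving complex symmetric system of linear equations*, arXiv:1705.02468 (2017).

[6] T. Wang, Q.-Q. Zheng, L.-Z. Lu, *A new iteration method for a class of complex symmetric linear systems*, J. Comput. Appl. Math. **325** (2017), 188–197.

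[7] X.-Y. Xiao, M. Zhang, *A new two-step method with identical coefficient matrices for complex symmetric linear systems*, Filomat **38**:26 (2024), 9151–9165.

[8] M. F. Murphy, G. H. Golub, A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput. **21** (2000), 1969–1972.

[9] A. Horn, R. Steinberg, *Eigenvalues of the unitary part of a matrix*, Pacific J. Math. **9** (1959), 541–550.

[10] S. Furtado, C. R. Johnson, *Spectral variation under congruence*, Linear Multilinear Algebra **49** (2001), 243–259.

[11] N. Spillane, *Hermitian preconditioning for a class of non-Hermitian linear systems*, arXiv:2304.03546 (2023).

[12] M. Dereziński, E. N. Epperly, R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[13] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

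[14] Z. Dai, L.-H. Lim, K. Ye, *Complex matrix inversion via real matrix inversions*, arXiv:2208.01239 (2022).

[15] M.-D. Choi, D. W. Kribs, K. Życzkowski, *Higher-rank numerical ranges and compression problems*, Linear Algebra Appl. **418** (2006), 828–839.
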